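\documentclass{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\i}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A sharp threshold for exactness of the\\ sum-of-squares hierarchy over roots of unity}
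\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sum-of-squares hierarchy for maximizing a Hermitian form in $n$ variables over the $m$'th roots of unity. Al-Sulami, Fawzi and Sun proved that it is exact at level $\lfloor n/2\rfloor+1$. They asked whether this level is tight for $m\ge3$, and whether another grading of the monomials would do better. We show that for every fixed $m$ the right level is $n/m+o(n)$, for integer data with $o(n)$ bits per entry. More generally, any symmetric grading that varies boundedly with each exponent becomes exact at the expected degree of a random monomial, up to $o(n)$, and by then it contains $m^{n-o(n)}$ monomials. One least squares instance with $O(\log n)$-bit entries gives the lower bound for all these gradings. Finally, the level $n/2$ is tight for matrix-valued forms with exponentially small spectral gaps. The scalar case with exponentially small gaps remains open.
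\end{abstract}

\section{Introduction}

Fix $m\ge2$, let $\omega=e^{2\pi\i/m}$, and let $B_m=\{1,\omega,\dots,\omega^{m-1}\}$. Given a Hermitian $n\times n$ matrix $Q$, we consider the problem
\begin{equation}\label{eq:problem}
t^*=\max\{z^*Qz:\ z\in B_m^n\}.
\end{equation}
For $m=2$ this is binary quadratic optimization. For larger $m$ it includes Max-3-Cut, MIMO detection with phase shift keying, and the ground state problem of the vector Potts model.

When $m=2$, the sum-of-squares hierarchy for \eqref{eq:problem} is known to become exact at level $n/2+O(1)$ in the worst case \cite{Gri,Lau,FSP}. Al-Sulami, Fawzi and Sun \cite{AFS} introduced a hierarchy for general $m$ and proved that it is exact at level $\lfloor n/2\rfloor+1$. They left open whether this level can be lowered when $m\ge3$, and whether Hermitian forms admit a more economical grading of the monomials. These two questions are the subject of this paper.

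\subsection{Contributions}

We identify the monomial $z^\alpha$ with its exponent $\alpha\in\ZZ_m^n$, and write $n_j(\alpha)$ for the number of coordinates of $\alpha$ equal to $j$. Level $k$ of the hierarchy in \cite{AFS} uses the monomials
\[
\cM(k)=\{\alpha:\ n_j(\alpha)\le k\text{ for }1\le j\le m-1\}.
\]

\begin{definition}
Let $F\not\equiv0$ be a function on $B_m^n$ whose values are nonnegative numbers or, more generally, positive semidefinite matrices. It has a \emph{certificate on} $\cT\subseteq\ZZ_m^n$ if $F=\sum_lG_l^*G_l$, where the entries of the $G_l$ are linear combinations of monomials in $\cT$. It is \emph{pairwise} if each of its monomials involves at most two variables. Its \emph{dynamic range} $\kappa(F)$ is the ratio of the largest to the smallest nonzero eigenvalue occurring among the values $F(z)$.
\end{definition}

A set $\cT$ is \emph{exact} for $Q$ if $t^*-z^*Qz$ is zero or has a certificate on $\cT$. A matrix has \emph{bit size} at most $b$ if each entry has the form $\sum_{l=0}^{m-1}q_l\omega^l$ with Gaussian integers $|q_l|\le2^b$. Throughout the paper we put
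\[
c=\frac1{10m}.
\]

\paragraph{The threshold $n/m$} Our main result locates the level at which the hierarchy becomes exact.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Every pairwise $F\succeq0$ has a certificate on $\cM(k)$ as soon as
\[
k\ \ge\ \frac nm+2+\sqrt{\frac n2\log\bigl(4m\kappa(F)\bigr)}.
\]
In particular, level $n/m+O(\sqrt{n(b+\log n)})$ is exact for every $Q$ of bit size at most $b$.
\item[(b)] For all large $n$ there is a Hermitian matrix $Q_n$ of bit size $O(\log n)$ for which no level $k\le n/m-n^{1-c}$ is exact.
\end{enumerate}
\end{theorem}

Thus the worst-case level is $n/m+o(n)$ for every bit size between $C\log n$ and $o(n)$. Part (a) also applies to real data. It gives exactness at level $n/m+o(n)$ after a random perturbation of size $e^{-o(n)}$. Without any perturbation, it gives an exponentially small error at every level $(1/m+\Omega(1))n$ (Corollary~\ref{cor:real}).

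\paragraph{Other gradings} Call $\deg:\ZZ_m^n\to\RR$ a \emph{grading} if it is invariant under permutations of the variables and changes by at most $m$ when one exponent is changed. Its level $k$ is the set $\{\alpha:\deg\alpha\le k\}$.

\begin{theorem}\label{thm:gradings}
Let $n$ be large, let $\deg$ be any grading, and let $\mu$ be its mean over $\ZZ_m^n$.
\begin{enumerate}
\item[(a)] Level $\mu+O(\sqrt{n(b+\log n)})$ is exact for every $Q$ of bit size at most $b$.
\item[(b)] No level below $\mu-2m^2n^{1-c}$ is exact for $Q_n$.
\end{enumerate}
Moreover, every permutation-invariant set that is exact for $Q_n$ has at least $m^n\exp(-O(n^{1-2c}))$ elements.
\end{theorem}

The table lists the thresholds for three natural choices.
\begin{center}
\begin{tabular}{lll}
Hierarchy & $\deg\alpha$ & Threshold, up to $o(n)$\\ \hline
The hierarchy of \cite{AFS} & $\max_{j\ne0}n_j(\alpha)$ & $n/m$\\
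Lasserre's, in the indicators $\one[z_i=\omega^j]$ & $n-n_0(\alpha)$ & $(1-1/m)\,n$\\
Lasserre's, in $\Re z_i$ and $\Im z_i$ & $\sum_i\min(\alpha_i,m-\alpha_i)$ & $\lfloor m^2/4\rfloor\,n/m$
\end{tabular}
\end{center}
The last assertion of Theorem~\ref{thm:gradings} answers the second question of \cite{AFS} negatively at the exponential scale. Although the level can be lowered, no grading saves an exponential factor in the size of the semidefinite program, even for Hermitian forms.

\paragraph{Matrix-valued forms} The dependence on $\kappa$ in Theorem~\ref{thm:main}(a) cannot be removed in the stated generality.

\begin{theorem}\label{thm:matrix}
For $n\ge3$ there is a Hermitian form $F(z)=\sum_{i,j}\bar z_iz_jQ_{ij}$ with matrix coefficients that is positive definite on $B_m^n$, has $\log\kappa(F)=O(n)$, and has no certificate on $\cM(k)$ for $k<\lfloor(n-1)/2\rfloor$.
\end{theorem}

The argument of \cite{AFS} applies equally to matrix coefficients, so this explains why it stops at $n/2$. We do not settle the case of scalar objectives with exponentially large dynamic range. For these, the worst-case level is only known to lie between $n/m-o(n)$ and $\lfloor n/2\rfloor+1$.

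\subsection{Related work}

For $m=2$, the lower bound is due to Grigoriev \cite{Gri} and Laurent \cite{Lau}. The matching upper bound was proved by Fawzi, Saunderson and Parrilo \cite{FSP} using chordal covers of Cayley graphs, which is also the method of \cite{AFS}. Slot and Laurent \cite{SL} bounded the error of Lasserre's hierarchy on the binary and $m$-ary cubes by extreme roots of Krawtchouk polynomials. The level $(1-1/m)n$ arises in their analysis, which concerns approximation rather than exactness. Sparse certificates for individual functions are computed in \cite{YYZ}.

Lower bounds of $\Omega(n)$ levels, with small or unspecified constants, are known for broad classes of constraint satisfaction problems \cite{Sch,TZ}. As for size, equivariant semidefinite lifts of the cut polytope have size at least $\binom n{\lceil n/4\rceil}$ \cite{FSPeq}. The bounds in \cite{LRS,KL} apply to all semidefinite relaxations, but do not give a sharp exponent.

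Our upper bound inverts a kernel, as in \cite{FF,SL}, and the linear system it solves is close to the one used for ellipsoid fitting in \cite{SCPW}. We obtain exactness by applying the kernel to $1/F$ instead of $F$. Our lower bound is motivated by the square-root-of-dimension loss in Fourier certificates for the closest vector problem \cite{AR}. It uses several classical tools: lattices built from random codes \cite{Loe}, the covariant phase measurement \cite{Hol}, the Hal\'asz--Montgomery large values argument \cite{Mon}, and the mass transport principle \cite{BLPS}.

\subsection{Paper organization}

Section~\ref{sec:prelim} collects background on analytic functions and lattices. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:matrix} treats matrix-valued forms, and Section~\ref{sec:conclusions} lists open problems.

\subsection{Notations}

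Implied constants depend only on $m$. So does $C$, a large constant that may change from line to line. We write $|x|$ for the Euclidean norm and $\ip xy=\Re x^*y$. For a function $g$ on $B_m^n$ we put $\|g\|^2=\EE_z|g(z)|^2$, with $z$ uniform. Its \emph{support} is the set of monomials appearing in it. The mean over an interval $I$ is denoted $\avg_I$. We let $\KK=\RR$ if $m=2$ and $\KK=\CC$ otherwise. A ball of radius $R$ in $\RR^q$ has volume at most $(R\sqrt{2\pi e/q})^q$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Two extrapolation inequalities}

\begin{lemma}\label{lem:legendre}
Let $n$ be large and $I=[n^4,n^7]$. Every polynomial $P$ of degree at most $n$ satisfies $|P(\beta)|\le e(n+1)^2\avg_I|P|$ for all complex $|\beta|\le n^2$.
\end{lemma}

\begin{proof}
Map $I$ affinely onto $[-1,1]$, sending $n^4$ to $1$. The image $y$ of $\beta$ satisfies $|y-1|/2\le1/(n(n+1))$. Expand $P$ in the Legendre polynomials $L_j$. Since $|L_j|\le1$ on $[-1,1]$, the $j$'th coefficient is at most $(2j+1)\avg_I|P|$ in modulus. For $j\le n$,
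\[
|L_j(y)|=\Bigl|\sum_i\binom ji\binom{j+i}i\Bigl(\frac{y-1}2\Bigr)^i\Bigr|\le\sum_i\frac{\bigl(j(j+1)|y-1|/2\bigr)^i}{i!^2}\le e.
\]
Summing over $j$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:twoconst}
Let $h$ be entire, with $|h|\le e^n$ on the half-plane $\Re\beta\ge1$. Suppose that $|h|\le H$ on the segment $\Re\beta=1$, $|\Im\beta|\le n^2/2$, where $H\ge1$. Then $|h(\beta_0)|\le e^2H$ for $1<\beta_0\le n$.
\end{lemma}

\begin{proof}
The function $\log|h|$ is subharmonic and bounded above on the half-plane, so it is at most its Poisson integral. Seen from $\beta_0$, the part of the boundary outside the segment has harmonic measure $\frac2\pi\arctan(2(\beta_0-1)/n^2)\le2/n$.
\end{proof}

\subsection{Lattices over \texorpdfstring{$\ZZ[\omega]$}{Z[w]}}

Let $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_d$ be the embeddings of $\mathbb Q(\omega)$ into $\KK$, taken up to complex conjugation. Then $d\le m/2$. Given $r$, let $q\in\{r,2r\}$ be the real dimension of $\KK^r$. We regard $y\in\mathbb Q(\omega)^r$ as the point $(\sigma_1y,\dots,\sigma_dy)$ of $(\KK^r)^d=\RR^{qd}$.

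We use two standard facts. First, $\ZZ[\omega]$ is a lattice in $\KK^d$ whose dual is a fractional ideal $\mathfrak a$. Second, by Dirichlet's unit theorem, the vectors $(\log|\sigma_j\gamma|)_j$ with $\gamma$ a unit form a lattice of full rank in the hyperplane of vectors with sum zero.

\begin{lemma}\label{lem:lattice}
For large even $r$ there is a $\ZZ[\omega]$-submodule $L\subseteq\ZZ[\omega]^r$ with covolume at least $(\sqrt r/C)^{qd}$ and covering radius at most $Cr^{3/2}$, such that every nonzero $v$ in the dual lattice $L^*$ satisfies
\[
|v|\ge1/C\qquad\text{and}\qquad\prod_{j=1}^d|\sigma_jv|\ge1/C.
\]
\end{lemma}

\begin{proof}
Take a prime $p\in[r,2r]$ and a uniformly random subspace $U\subseteq\mathbb F_p^r$ of dimension $r/2$. A nonzero $w\in\ZZ^r$ with $|w|\le\sqrt{rp}/10$ is nonzero modulo $p$, so it reduces into $U$ with probability at most $p^{-r/2}$. By volume, the number of such $w$ is at most $\bigl(\sqrt{2\pi e}\,(\sqrt p/10+1/2)\bigr)^r<p^{r/2}$. Fix a subspace $U$ that contains none of them.

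Let $\Lambda=\{y\in\ZZ^r:y\bmod p\in U^\perp\}$. It has index $p^{r/2}$ and contains $p\ZZ^r$. Its dual $\Lambda^*=\{w/p:w\in\ZZ^r,\ w\bmod p\in U\}$ has no nonzero vector shorter than $1/15$. Put $L=\Lambda\otimes\ZZ[\omega]$. This module has index $p^{qd/2}$ in $\ZZ[\omega]^r$ and contains $p\ZZ[\omega]^r$, which gives the bounds on the covolume and covering radius.

We have $L^*=\Lambda^*\otimes\mathfrak a$. Write $v=\sum_lv_l\otimes\gamma_l$ in a fixed $\ZZ$-basis $(\gamma_l)$ of $\mathfrak a$, with $v_l\in\Lambda^*$. Then $|v|^2\ge C^{-1}\sum_l|v_l|^2\ge1/C$. Finally, multiplication by a unit preserves both $L^*$ and $\prod_j|\sigma_jv|$. A suitable unit makes all the $|\sigma_jv|$ equal up to a factor $C$, so the second inequality follows from the first.
\end{proof}

\section{Exactness above the threshold}\label{sec:upper}

The upper bounds follow from a statement that involves only the number of omitted monomials. Let $S$ be the set of exponents with at most two nonzero coordinates.

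\begin{theorem}\label{thm:dense}
Let $F\succeq0$ be pairwise, let $\cT\subseteq\ZZ_m^n$, and put $X=\{\alpha:\alpha+S\not\subseteq\cT\}$. If $|X|\le m^n/(4\kappa(F))$, then $F$ has a certificate on $\cT$.
\end{theorem}

\begin{proof}
Scale $F$ so that its nonzero eigenvalues lie in $[1,\kappa]$. Let $W(z)$ be the inverse of $F(z)$ on its range and $\kappa^{-1}I$ on its kernel. Then
\[
F=FWF,\qquad\kappa^{-1}I\preceq W\preceq I.
\]
Put $\gamma=|X|/m^n\le1/4$ and $K(z)=m^{-n}\sum_{\alpha\in X}z^\alpha$, so that $K(1,\dots,1)=\sum_z|K(z)|^2=\gamma$. For $y\in B_m^n$, the function $g_y(z)=\one[z=y]-K(z/y)$ is supported outside $X$, and
\[
|g_y(z)|^2=(1-2\gamma)\one[z=y]+|K(z/y)|^2.
\]
Define $(PV)(z)=\sum_y|K(z/y)|^2V(y)$. This operator preserves the semidefinite order and maps $I$ to $\gamma I$. Hence the series $H=\sum_{j\ge0}(-1)^j(1-2\gamma)^{-j-1}P^jW$ converges and solves $(1-2\gamma)H+PH=W$. In other words, $W(z)=\sum_y|g_y(z)|^2H(y)$. Moreover,
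\[
(1-2\gamma)H\succeq\Bigl(\frac1\kappa-\sum_{j\ge1}\Bigl(\frac\gamma{1-2\gamma}\Bigr)^j\Bigr)I=\Bigl(\frac1\kappa-\frac\gamma{1-3\gamma}\Bigr)I\succeq0.
\]
Therefore $F=\sum_yG_y^*G_y$ with $G_y(z)=g_y(z)H(y)^{1/2}F(z)$. By the definition of $X$, each $G_y$ is supported on $\cT$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main}(a) and \ref{thm:gradings}(a)]
For $\cT=\cM(k)$, every $\alpha\in X$ has $n_j(\alpha)>k-2$ for some $j$. By Hoeffding's inequality, $X$ has density at most $m\exp(-2(k-2-n/m)^2/n)$. This is at most $1/(4\kappa)$ for the stated $k$.

For level $k\ge\mu+2m$ of a general grading, $X\subseteq\{\deg>k-2m\}$. By McDiarmid's inequality its density is at most $\exp(-2(k-2m-\mu)^2/(m^2n))$. So $k=\mu+O(\sqrt{n\log4\kappa})$ suffices.

Now let $Q$ have bit size at most $b$. The values of $t^*-z^*Qz$ are algebraic integers of degree at most $2m$, and all their conjugates have modulus at most $R=2mn^22^b$. A nonzero algebraic integer has norm at least one in absolute value. Hence the nonzero values are at least $R^{1-2m}$, and $\log\kappa=O(b+\log n)$.
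\end{proof}

\begin{corollary}\label{cor:real}
Let $Q$ be any Hermitian matrix with $|Q_{ij}|\le1$.
\begin{enumerate}
\item[(a)] For $k\ge n/m+2$, the level $k$ bound exceeds $t^*$ by at most $Cn^2\exp(-2(k-2-n/m)^2/n)$.
\item[(b)] Perturb the real and imaginary parts of the $Q_{ij}$, $i<j$, by independent centered Gaussians of standard deviation $2^{-b}\le1$. With probability $1-O(1/n)$, level $n/m+O(\sqrt{n(b+\log n)})$ is exact for the perturbed matrix.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Apply Theorem~\ref{thm:main}(a) to $t^*+\delta-z^*Qz$, whose dynamic range is at most $1+2n^2/\delta$. This proves the claim when the exponential is at most $1/(8m)$. Otherwise use the eigenvalue bound $n\lambda_{\max}(Q)\le n^2$, which is available at level one.

(b) This is the usual isolation argument \cite{MVV}. Up to a constant, the objective is $\sum_eq_ev_e(z)$, where the $q_e$ are the perturbed coefficients. Each $v_e$ takes at most $m$ values, which are at least $1/C$ apart. Fix all coefficients except $q_e$. For each value $a$, the optimum subject to $v_e=a$ is then an affine function of $q_e$ with slope $a$. The probability that two of these functions are within $\delta$ of each other is at most $C2^b\delta$. If the two largest distinct objective values are within $\delta$, this event occurs for some $e$. Taking $\delta=2^{-b}n^{-3}$ gives $\kappa\le2^bn^C$ with probability $1-O(1/n)$.
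\end{proof}

\section{Failure below the threshold}\label{sec:lower}

In this section $n$ is large, and
\[
\eps=n^{-c},\qquad r=2\lfloor n^{1-5c}\rfloor,\qquad s=\lceil8m^7\eps^{-2}\rceil,\qquad\xi=\frac{\eps^2}{8m^4}.
\]
As before, we identify $\KK^r$ with $\RR^q$.

\begin{definition}
A set of monomials is \emph{biased} if there are functions $w_1,\dots,w_n:\ZZ_m\to[-1,1]$ of mean zero such that $\sum_iw_i(\alpha_i)\ge\eps n$ for every $\alpha$ in the set.
\end{definition}

For example, $\{\alpha:n_j(\alpha)\ge n/m+\eps n\}$ is biased for each $j\in\ZZ_m$, and so is any single monomial. We prove the following statement, in which the biased sets may differ from one square to the next.

\begin{theorem}\label{thm:lower}
There is a matrix $A\in\ZZ[\omega]^{r\times n}$ of bit size $O(\log n)$, with $\lambda^*=\min_{z\in B_m^n}|Az|^2>0$, that has the following property. If $\lambda\ge n^{-1/3}\lambda^*$, then $|Az|^2-\lambda$ is not of the form $\sum_l|g_l|^2$ with each $g_l$ supported on a union of $m$ biased sets.
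\end{theorem}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:gradings}]
Let $Q_n=-A^*A$. By Theorem~\ref{thm:lower}, any set that is exact for $Q_n$ contains an $\alpha$ with
\[
n_j(\alpha)<n/m+\eps n\qquad\text{for all }j\in\ZZ_m.
\]
The inequality for $j=0$ forces $\max_{j\ne0}n_j(\alpha)>n/m-\eps n$. This is Theorem~\ref{thm:main}(b).

A uniformly random $\gamma\in\ZZ_m^n$ can be permuted so as to differ from $\alpha$ in $\sum_j(n_j(\alpha)-n_j(\gamma))_+$ coordinates. This number has mean at most $m(\eps n+\sqrt n)\le2m\eps n$. Hence $\deg\alpha\ge\mu-2m^2\eps n$ for every grading. Finally, $|n_j(\alpha)/n-1/m|\le m\eps$ for all $j$. By Stirling's formula, $\alpha$ has at least $m^n\exp(-O(\eps^2n))$ distinct permutations.
\end{proof}

The proof of Theorem~\ref{thm:lower} has four steps. We first choose $A$ so that the points $Az$ avoid a large ball around the origin, although the low frequencies of their distribution show no such hole. We then split each square $|g_l|^2$ into pieces whose frequencies lie in $s$ tiny balls. Next we show that the Gaussian averages of such a piece are controlled by its averages against very wide Gaussians. This finally lets us discard the high frequencies, and the low frequencies give a negative value to a nonnegative quantity.

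\subsection{The instance}

\begin{proposition}\label{prop:instance}
There are a number $\eta\in[n^{-C},n^{-4}]$ and a matrix $A=[a_1,\dots,a_n]$ with $|a_i|\le n^C$, which is a positive multiple of a matrix in $\ZZ[\omega]^{r\times n}$ of bit size $O(\log n)$, such that:
\begin{enumerate}
\item[(i)] The columns $a_1,\dots,a_{n-1}$ form pairs $\pm a$, apart from at most one zero column, and $\eta|a_n|\le1/n$.
\item[(ii)] For all distinct $\zeta,\zeta'\in B_m$ and all $\eta\le|\theta|\le5s$, we have $\bigl|\sum_ie^{\i\ip\theta{(\zeta-\zeta')a_i}}\bigr|\le\xi n$.
\item[(iii)] For all $z\in B_m^n$, we have $|Az|^2\ge n^{1/3}\cdot20qs\log n$.
\end{enumerate}
\end{proposition}

Unless $m\in\{2,3,4,6\}$, the ring $\ZZ[\omega]$ is dense in $\CC$. To obtain (iii) we therefore have to control all the Galois conjugates of $Az$.

\begin{proof}
Let $L$ be as in Lemma~\ref{lem:lattice}. Its covering radius is at most $n^2$. Put $K=n^6$, and let $y$ be the point of $L$ nearest to a centered Gaussian vector in $\RR^{qd}$ with covariance $K^2I$.

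\emph{The Fourier transform of $y$.} The mass function of $y$ is the restriction to $L$ of the Gaussian density convolved with the indicator of the Voronoi cell. Poisson summation therefore gives
\[
\bigl|\EE e^{\i\ip xy}\bigr|\le\sum_{v\in2\pi L^*}e^{-K^2|x-v|^2/2}.
\]
The points of $2\pi L^*$ are $\varrho$-separated for a constant $\varrho>0$. So at most one of them is at distance less than $\varrho/2$ from $x$, and at most $(j+1)^{qd}$ are within $j\varrho/2$. If $x$ is at distance at least $(\log n)/K$ from $2\pi L^*$, the sum is thus at most
\[
e^{-(\log n)^2/2}+\sum_{j\ge1}(j+2)^{qd}e^{-K^2j^2\varrho^2/8}\le1/n.
\]
Take $x=(\overline{(\zeta-\zeta')}\theta,0,\dots,0)$, and suppose that it is within $(\log n)/K$ of some $v\in2\pi L^*$. If $v=0$, then $|\theta|\le C(\log n)/K$. If $v\ne0$, then $|\sigma_jv|\le(\log n)/K$ for $j\ge2$, so Lemma~\ref{lem:lattice} gives $|\sigma_1v|\ge(K/\log n)^{d-1}/C$. We conclude that
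\begin{equation}\label{eq:char}
\bigl|\EE e^{\i\ip\theta{(\zeta-\zeta')\sigma_1y}}\bigr|\le\frac1n\qquad\text{for}\quad\eta_0:=\frac{C\log n}K\le|\theta|\le\rho_0:=\frac1C\Bigl(\frac K{\log n}\Bigr)^{d-1}.
\end{equation}

\emph{The paired columns.} Let $y_1,\dots,y_{n'}$ be independent copies of $y$, where $n'=\lfloor(n-1)/2\rfloor$. With probability $1-o(1)$, the $qd\times n'$ matrix with these columns has operator norm at most $CK\sqrt n$. Indeed this holds for the underlying Gaussian matrix, and rounding adds at most $n^2\sqrt n$.

The annulus in \eqref{eq:char} has an $n^{-C}$-net with $e^{O(r\log n)}$ points, and $r\log n=o(\xi^2n)$. Apply Hoeffding's inequality on the net, and use the norm bound to pass to the whole annulus. We can then fix $y_1,\dots,y_{n'}$ that satisfy the norm bound and
\begin{equation}\label{eq:empirical}
\Bigl|\sum_{i\le n'}\cos\ip\theta{(\zeta-\zeta')\sigma_1y_i}\Bigr|\le\frac{\xi n'}2\qquad(\eta_0\le|\theta|\le\rho_0,\ \zeta\ne\zeta').
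\end{equation}

\emph{The last column.} Let $Y\subseteq L$ be the set of sums $\sum_i(\zeta_i-\zeta_i')y_i$ with $\zeta_i,\zeta_i'\in B_m$. Then $Y=-Y$, and the norm bound gives $|\sigma_jv|\le CKn$ for all $v\in Y$ and all $j$. Let $Y_0=\{v\in Y:|\sigma_1v|\le n^2\}$. The Voronoi cells of its points lie in a product of one ball of radius $2n^2$ and $d-1$ balls of radius $CKn$ in $\RR^q$. Comparing volumes gives
\[
|Y_0|\le(Cn^2/r)^q\,(CKn/r)^{q(d-1)}.
\]
Hence $|Y_0|(2D)^q<(n^2/2)^q$ for
\[
D=\frac rC\Bigl(\frac r{Kn}\Bigr)^{d-1}.
\]
So some point of $\KK^r$ of norm at most $n^2/2$ is at distance at least $2D$ from $\sigma_1Y_0$. As $2D\le n^2/2$, it is at that distance from all of $\sigma_1Y$. Round it to a point $t\in N^{-1}(\ZZ+\ZZ\omega)^r$ within distance $D$, where $N\le n^C$ is an integer.

Let $A_0$ have the columns $\pm\sigma_1y_i$, then a zero column if $n$ is even, and finally $t$. For $z\in B_m^n$ we have $\bar z_nA_0z\in t+\sigma_1Y$, so $|A_0z|\ge D$. The matrix $NA_0$ has entries in $\ZZ[\omega]$ and bit size $O(\log n)$.

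\emph{Scaling.} Put $\tau=\rho_0/(5s)$, $A=\tau A_0$ and $\eta=\eta_0/\tau$. Then $n^{-C}\le\eta\le Cs(\log n)/K\le n^{-4}$, and $\eta|a_n|=\eta_0|t|\le1/n$. This gives (i), and (ii) follows from \eqref{eq:empirical}. For (iii), note that
\[
\frac{(\tau D)^2}{qs\log n}\ge\frac r{Cs^3\log n}\Bigl(\frac r{n\log n}\Bigr)^{2d-2}=n^{1-(10d+1)c-o(1)},
\]
and that $(10d+1)c\le(5m+1)/(10m)\le11/20$.
\end{proof}

We fix $A$ and $\eta$ from now on. The conclusion of Theorem~\ref{thm:lower} is unaffected by scaling, so it suffices to prove it for this $A$.

\subsection{Splitting a square into clusters}

Let $\TT$ be the torus of arrays $u=(u_{i,\zeta})_{i\le n,\,\zeta\in B_m}$ of complex numbers of modulus one, with Haar probability measure. For a function $g$ on $B_m^n$ put
\[
\tilde g(u)=m^{-n/2}\sum_zg(z)\prod_iu_{i,z_i}.
\]
The group $\RR^q$ acts on $\TT$ by $(\theta\cdot u)_{i,\zeta}=e^{\i\ip\theta{\zeta a_i}}u_{i,\zeta}$, and this action preserves the measure. By orthogonality of characters,
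\begin{equation}\label{eq:corr}
\int_\TT\tilde g(\theta\cdot u)\overline{\tilde g(u)}\,du=\EE_z|g(z)|^2e^{\i\ip\theta{Az}}.
\end{equation}
In particular $g\mapsto\tilde g$ is an isometry. The next lemma is the only place where the support of $g$ is used.

\begin{lemma}\label{lem:localize}
If $g$ is supported on a union of $m$ biased sets, there is an open set $E\subseteq\TT$ such that:
\begin{enumerate}
\item[(a)] $\int_{\TT\setminus E}|\tilde g|^2\le m\,e^{-\eps^2n/(16m^2)}\|g\|^2$.
\item[(b)] For each $u$, the set $E_u=\{\theta:\theta\cdot u\in E\}$ does not contain $s+1$ points with pairwise distances in $[\eta,5s]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that the support is a single biased set, with functions $w_i$. Let $W_i$ be the Hermitian operator on $\CC^{B_m}$ that multiplies the character $\zeta\mapsto\zeta^j$ by $w_i(j)$. It has norm at most one. Its diagonal in the standard basis is zero, because $w_i$ has mean zero. Write $v_i=(\bar u_{i,\zeta})_\zeta$ and $h_i(u)=v_i^*W_iv_i\in[-m,m]$. Integrating entry by entry gives
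\[
\int v_iv_i^*\,du=I,\qquad\int h_i\,v_iv_i^*\,du=W_i.
\]
Let $\nu=\eps/(4m^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\int e^{-\nu h_i}v_iv_i^*\,du\preceq(1+\nu^2m^2)I-\nu W_i\preceq e^{\nu^2m^2}e^{-\nu W_i}.
\]
Take the tensor product over $i$ and evaluate it at $g$. As $\tilde g(u)=m^{-n/2}(\bigotimes_iv_i)^*g$ and the support is biased, we get
\[
\int e^{-\nu\sum_ih_i}|\tilde g|^2\,du\le e^{\nu^2m^2n-\nu\eps n}\|g\|^2.
\]
So the mass of $|\tilde g|^2$ outside $E=\{\sum_ih_i>\eps n/2\}$ is at most $e^{-\eps^2n/(16m^2)}\|g\|^2$.

In general, write $g$ as a sum of $m$ functions with disjoint biased supports, and let $E$ be the union of the $m$ corresponding sets. The triangle and Cauchy--Schwarz inequalities give (a).

For (b), fix $u$. For each of the $m$ biased sets we have
\[
\sum_ih_i(\theta\cdot u)=\sum_{\zeta\ne\zeta'}\sum_ic_{i,\zeta,\zeta'}\,e^{\i\ip\theta{(\zeta-\zeta')a_i}},
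\]
where the coefficients have modulus at most one and do not depend on $\theta$. Each $\theta\in E_u$ can therefore be labelled by a biased set and a pair $(\zeta,\zeta')$ for which the inner sum has modulus at least $\eps n/(2m^2)$. There are at most $m^3$ labels.

Consider $J$ points with the same label and pairwise distances in $[\eta,5s]$. By Proposition~\ref{prop:instance}(ii), the Gram matrix of the corresponding unit vectors $n^{-1/2}(e^{\i\ip\theta{(\zeta-\zeta')a_i}})_i$ has norm at most $1+\xi J$. Each of them has inner product of modulus at least $\eps/(2m^2)$ with one fixed vector of norm at most one. Hence $J\eps^2/(4m^4)\le1+\xi J$, that is, $J\le8m^4\eps^{-2}$. Summing over the labels proves (b).
\end{proof}

Call an integrable function $\Phi$ on $\RR^q$ \emph{clustered} if it vanishes outside a union of $s$ balls of radius $\eta$.

\begin{proposition}\label{prop:split}
Let $g$ and $E$ be as in Lemma~\ref{lem:localize}. There is a measurable family $(\Phi_u)_{u\in E}$ of clustered functions with $\int_E\|\Phi_u\|_1^2\,du\le\|g\|^2$, such that
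\[
\psi_g(\theta):=\int_E\int_{\RR^q}\Phi_u(\theta'+\theta)\overline{\Phi_u(\theta')}\,d\theta'\,du
\]
satisfies
\[
\bigl|\psi_g(\theta)-\EE_z|g(z)|^2e^{\i\ip\theta{Az}}\bigr|\le2\sqrt m\,e^{-\eps^2n/(32m^2)}\|g\|^2\qquad\text{for }|\theta|<1.
\]
\end{proposition}

\begin{proof}
For $u\in E$, let $\Gamma_u$ be the set of points that can be reached from $0$ by a finite chain in $E_u$ with steps of length less than one. The set $\Omega=\{(u,\theta):u\in E,\ \theta\in\Gamma_u\}$ is open. In particular $\vol\Gamma_u>0$.

A chain that reaches norm $2s$ meets each shell $2j\le|\theta|<2j+1$ with $0\le j\le s$. Choosing one point from each shell would contradict Lemma~\ref{lem:localize}(b). So $\Gamma_u$ lies in the ball of radius $2s$. By the same lemma, a maximal $\eta$-separated subset of $\Gamma_u$ has at most $s$ points. Thus $\Gamma_u$ is covered by $s$ balls of radius $\eta$, and $\vol\Gamma_u\le1$. Define
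\[
\Phi_u(\theta)=(\vol\Gamma_u)^{-1/2}\,\tilde g(\theta\cdot u)\,\one[\theta\in\Gamma_u].
\]
If $\theta'\in\Gamma_u$ and $v=\theta'\cdot u$, then $\Gamma_v=\Gamma_u-\theta'$. Hence $(u,\theta')\mapsto(v,-\theta')$ is a measure-preserving involution of $\Omega$. After this substitution in the definition of $\psi_g$, the inner integral cancels the factor $1/\vol\Gamma_v$, and we obtain
\[
\psi_g(\theta)=\int_E\one[\theta\in\Gamma_v]\,\tilde g(\theta\cdot v)\overline{\tilde g(v)}\,dv.
\]
Since $\|\Phi_u\|_1\le\|\Phi_u\|_2$, it follows that $\int_E\|\Phi_u\|_1^2\,du\le\psi_g(0)\le\|g\|^2$.

For $|\theta|<1$, the condition $\theta\in\Gamma_v$ just says that $\theta\cdot v\in E$. So $\psi_g(\theta)$ is the left side of \eqref{eq:corr} with $\tilde g$ replaced by $\tilde g\one_E$. Lemma~\ref{lem:localize}(a) bounds the difference.
\end{proof}

\subsection{Gaussian averages of a clustered function}

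For a clustered $\Phi$, define the entire function
\[
N_\Phi(\beta)=\iint\Phi(\theta)\overline{\Phi(\theta')}\,e^{-\beta|\theta-\theta'|^2}\,d\theta\,d\theta'.
\]
For real $\beta>0$ this is a Gaussian average of $|\hat\Phi|^2$, so it is nonnegative. The loss in the next estimate is exponential in $s$ and does not depend on the much larger dimension $q$.

\begin{lemma}\label{lem:heat}
Let $I=[n^4,n^7]$. If $\Re\beta\ge1$ and $|\beta|\le n^2$, then
\[
|N_\Phi(\beta)|\le n^{4s}\bigl(\avg_IN_\Phi+\|\Phi\|_1^2/n!\bigr).
\]
\end{lemma}

\begin{proof}
Let $V\subseteq\RR^q$ be a subspace of dimension $s$ that contains the centers of the balls. Write $\theta_\perp$ for the component of $\theta$ orthogonal to $V$, so that $|\theta_\perp|\le\eta$ wherever $\Phi\ne0$. For $x\in V$ put
\[
P(x,\beta)=\iint\Phi(\theta)\overline{\Phi(\theta')}\,e^{\i\ip x{\theta-\theta'}}e^{-\beta|\theta_\perp-\theta'_\perp|^2}\,d\theta\,d\theta',\qquad\gamma_\beta(x)=(4\pi\beta)^{-s/2}e^{-|x|^2/(4\beta)}.
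\]
Then $N_\Phi(\beta)=\int_V\gamma_\beta(x)P(x,\beta)\,dx$ for $\Re\beta>0$. Also $P(x,b)\ge0$ for real $b\ge0$, because the kernel is positive semidefinite.

Let $\delta=\|\Phi\|_1^2/n!$. If $\Re\beta\ge0$ and $|\beta|\le n^7$, then $|\beta|\,|\theta_\perp-\theta_\perp'|^2\le4n^7\eta^2\le1$. On this region $P(x,\cdot)$ is therefore within $\delta$ of its Taylor polynomial of degree $n$. For $\beta$ as in the statement, Lemma~\ref{lem:legendre} gives
\[
|P(x,\beta)|\le3(n+1)^2\avg_{b\in I}\bigl(P(x,b)+2\delta\bigr).
\]
For every $b\in I$ we have $\Re(1/\beta)\ge n^{-4}\ge1/b$, and hence $|\gamma_\beta(x)|\le n^{7s/2}\gamma_b(x)$. Multiply the two bounds and integrate over $V$, using $\int_V\gamma_b=1$. This yields
\[
|N_\Phi(\beta)|\le3(n+1)^2n^{7s/2}\bigl(\avg_IN_\Phi+2\delta\bigr).
\]
The claim follows because $s\ge5$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Put $\beta_0=5s\log n$ and $\lambda_0=4q\beta_0$. Suppose that a certificate of the excluded kind exists for some $\lambda\ge n^{-1/3}\lambda^*$. By Proposition~\ref{prop:instance}(iii) we have $\lambda\ge\lambda_0$. After adding a constant square, we may therefore assume that
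\[
f(z):=|Az|^2-\lambda_0=\sum_l|g_l(z)|^2.
\]
Let $M=\sum_l\|g_l\|^2=\EE f\le n^C$ and $\psi=\sum_l\psi_{g_l}$. Proposition~\ref{prop:split} gives $\|\psi\|_1\le M$, and its proof shows that $\psi$ has bounded support. Define entire functions
\[
N(\beta)=\int_{\RR^q}\psi(\theta)e^{-\beta|\theta|^2}\,d\theta=N_{\rm lo}(\beta)+N_{\rm hi}(\beta),
\]
where the two terms are the integrals over $|\theta|<1$ and $|\theta|\ge1$. The function $N$ is a sum of integrals of functions $N_\Phi$ with $\Phi$ clustered. Hence
\begin{equation}\label{eq:positive}
N(\beta_0)\ge0,
\end{equation}
and Lemma~\ref{lem:heat} gives
\begin{equation}\label{eq:complex}
|N(\beta)|\le n^{4s}\bigl(\avg_IN+M/n!\bigr)\qquad(\Re\beta\ge1,\ |\beta|\le n^2).
\end{equation}
We will contradict \eqref{eq:positive}.

\paragraph{The low frequencies} Let $\chi(\theta)=\EE_ze^{\i\ip\theta{Az}}=\prod_i\chi_i(\theta)$, where $\chi_i(\theta)=\EE_{\zeta\in B_m}e^{\i\ip\theta{\zeta a_i}}$. By Proposition~\ref{prop:instance}(i), the product $\chi^0=\prod_{i<n}\chi_i$ is nonnegative, and $\chi_n=1+O(1/n)$ for $|\theta|<\eta$. Moreover $\chi^0\ge1/2$ for $|\theta|\le n^{-C}$. Therefore
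\[
Z:=\int_{|\theta|<\eta}\chi^0(\theta)\,d\theta\ge e^{-O(r\log n)}.
\]
Since $r\log n=o(\eps^2n)$, every error of size $n^Ce^{-\eps^2n/C}$ is $o(Z)$. We also use that the volume and surface area of the unit ball are bounded independently of $q$.

For $\eta\le|\theta|\le1$, Proposition~\ref{prop:instance}(ii) gives $\frac1n\sum_i|\chi_i|^2\le\frac1m+\xi\le\frac23$. By the inequality of arithmetic and geometric means, any $n-1$ of the numbers $|\chi_i|^2$ have product at most $e(2/3)^{n-1}$. Thus
\begin{equation}\label{eq:decay}
|\chi(\theta)|+|\nabla\chi(\theta)|\le e^{-n/10}\qquad(\eta\le|\theta|\le1).
\end{equation}

By Proposition~\ref{prop:split}, on the unit ball $\psi$ is uniformly within $o(Z)$ of
\[
\EE_zf(z)e^{\i\ip\theta{Az}}=-\Delta\chi(\theta)-\lambda_0\chi(\theta).
\]
Move the Laplacian onto the Gaussian by Green's formula. By \eqref{eq:decay}, the boundary terms and the region $\eta\le|\theta|<1$ contribute $o(Z)$. So, uniformly for $\Re\beta\ge0$ and $|\beta|\le n^7$,
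\[
N_{\rm lo}(\beta)=\int_{|\theta|<\eta}\bigl(2q\beta-4\beta^2|\theta|^2-\lambda_0\bigr)e^{-\beta|\theta|^2}\chi(\theta)\,d\theta+o(Z).
\]
Since $\eta\le n^{-4}$ and $\beta_0\le n$, we conclude that
\begin{equation}\label{eq:low}
|N_{\rm lo}(\beta)|\le n^9Z\ \text{ on this region},\qquad N_{\rm lo}(\beta_0)=-(2+o(1))\,q\beta_0Z.
\end{equation}

\paragraph{The high frequencies} For $b\in I$ we have $|N_{\rm hi}(b)|\le Me^{-n^4}=o(Z)$. Hence $\avg_IN+M/n!\le2n^9Z$. By \eqref{eq:complex} and \eqref{eq:low},
\[
|N_{\rm hi}(\beta)|\le3n^{4s+9}Z\qquad(\Re\beta\ge1,\ |\beta|\le n^2).
\]
Consider $h(\beta)=e^\beta N_{\rm hi}(\beta)/Z$. Only frequencies $|\theta|\ge1$ occur in $N_{\rm hi}$, so $|h|\le M/Z\le e^n$ on the whole half-plane $\Re\beta\ge1$. On the segment of Lemma~\ref{lem:twoconst} we have just shown that $|h|\le n^{4s+10}$. That lemma gives
\[
|N_{\rm hi}(\beta_0)|\le e^{2-\beta_0}n^{4s+10}Z=e^2n^{10-s}Z=o(Z).
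\]
Together with \eqref{eq:low} this yields $N(\beta_0)<0$, contradicting \eqref{eq:positive}.\qed

\section{Matrix-valued forms}\label{sec:matrix}

The chordal argument of \cite{FSP,AFS} extends to matrix coefficients. The Gram matrix becomes a block matrix, and replacing each vertex of a chordal graph by a clique preserves chordality. So level $\lfloor n/2\rfloor+1$ suffices for every pairwise $F\succeq0$. We now show that this is optimal up to an additive constant.

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Let $X$ be the set of $\alpha\in\ZZ_m^n$ with $\sum_i\alpha_i=0$ in $\ZZ_m$ for which at most $\lfloor n/2\rfloor$ of $\alpha_1,\dots,\alpha_{n-1}$ are nonzero. Put $N=|X|\le m^{n-1}$ and $v(z)=(z^\alpha)_{\alpha\in X}$.

Join two elements of $X$ if they differ by $\pm(e_i-e_n)$ for some $i<n$. This graph is connected, so its Laplacian $\mathcal L$ has second smallest eigenvalue at least $N^{-2}$. The matrix $F_0(z)=(\mathcal L_{\alpha\alpha'}z^{\alpha-\alpha'})_{\alpha,\alpha'}$ is a Hermitian form in $z$. It is unitarily equivalent to $\mathcal L$, and its kernel is spanned by $v(z)$.

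Every $\gamma\in\ZZ_m^n$ with zero sum is a difference of two elements of $X$, as one sees by splitting its first $n-1$ coordinates into two halves. Let $\nu(\gamma)\ge1$ be the number of such representations. Let $F_1$ be the constant symmetric matrix with entries $m^{1-n}/\nu(\alpha'-\alpha)$. Its row sums are at most one, so $\|F_1\|\le1$. Also
\[
v(z)^*F_1v(z)=m^{1-n}\sum_{\gamma:\ \sum_i\gamma_i=0}z^\gamma=\one[z_1=\dots=z_n].
\]
Set $\delta=m^{-3n}$ and $F=3N^2\delta^{-1}F_0+F_1+\delta I$. Constants are multiples of $\bar z_1z_1$, so $F$ is a Hermitian form. Decompose a vector as $x=x_0+x_1$, with $x_0$ parallel and $x_1$ orthogonal to $v(z)$. Then
\[
x^*F(z)x\ge3\delta^{-1}|x_1|^2-2|x_0||x_1|-|x_1|^2+\delta|x|^2\ge\tfrac\delta2|x|^2.
\]
Thus $F$ is positive definite and $\log\kappa(F)=O(n)$.

Suppose that $F$ has a certificate on $\cM(k)$ with $k<\lfloor(n-1)/2\rfloor$. Stacking the factors, write $F=G^*G$. If $\alpha\in X$ and $\gamma_i+\alpha_i=1$ for all $i<n$, then $n_1(\gamma)\ge\lfloor(n-1)/2\rfloor$, so $\gamma\notin\cM(k)$. By orthogonality,
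\[
\sum_{z:\ z_n=1}\overline{z_1\cdots z_{n-1}}\;G(z)v(z)=0.
\]
On the other hand, $|G(z)v(z)|^2=\one[z_1=\dots=z_n]+N\delta$. So one term of the sum has norm greater than one, while each of the other $m^{n-1}-1$ terms has norm at most $m^{-n}$. This is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For data of bit size $o(n)$, the sum-of-squares hierarchy over roots of unity becomes exact at the expected degree of a random monomial, up to $o(n)$. For the hierarchy of \cite{AFS} this is level $n/m$. The level $n/2$ is the threshold for matrix-valued forms of unrestricted dynamic range, and the two thresholds coincide only when $m=2$.

Two questions remain. The first is whether level $n/m+o(n)$ is exact for every scalar objective, however small the gap between its two best values. By Theorem~\ref{thm:matrix}, a proof would have to use an argument that fails for matrix coefficients. The second concerns the width of the threshold. For entries of polynomial size our bounds are $n/m-n^{1-c}$ and $n/m+O(\sqrt{n\log n})$, whereas for $m=2$ the window is known to have constant width.

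\end{document}
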